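\documentclass[12pt]{article}

\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{reduction}{Reduction}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}
\newcommand{\SAT}{\textsf{3SAT}}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\polylog}{polylog}
\DeclareMathOperator{\OPT}{OPT}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\gain}{gain}
\DeclareMathOperator{\re}{Re}

\title{Improper Compression-Based Learning of $k$-Means}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study the compression-based version of learning Gaussian mixtures. A learner sees samples from an arbitrary distribution on the unit ball of $\R^d$, and must output an encoder and a decoder, of any form, whose squared reconstruction error is within $\eps$ of that of the best $k$ centers. Given unlimited time, $\lceil \log k\rceil$ bits per example are enough. We give an {\em efficient} learner that uses $O(k+\log\log(1/\eps))$ bits. Our main result is that this exponential loss is unavoidable: an efficient learner using $k^{1-\delta}\polylog(d/\eps)$ bits, for any constant $\delta>0$, would decide \SAT{} in randomized time $2^{\sqrt n\,\polylog n}$. So would an efficient learner using $\polylog(kd/\eps)$ bits in the over-complete case $k>d$. Unless \SAT{} has such an algorithm, this answers the COLT 2018 open problem of \citet{HL} in the negative for codes of polylogarithmic length.
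\end{abstract}

\section{Introduction}

Many systems replace a high-dimensional data point by a short code before storing or sending it. An image codec replaces a patch by the index of a nearby entry in a codebook, and a search index does the same to an embedding vector. The codebook is usually learned by fitting a mixture of spherical Gaussians or by running a $k$-means heuristic. In these applications it does not matter whether the data really come from a mixture, or whether the decoder is really a table of $k$ centers. What matters is the length of the code and the quality of the reconstruction.

\citet{HM} turned this view into a model of unsupervised learning. The data come from an arbitrary distribution, and the learner outputs an encoder and a decoder whose reconstruction error must be close to that of the best member of a comparator class. The learner may be {\em improper}: its output need not belong to the class, and its code may be longer than the comparator's. This freedom is meant to get around the hardness of fitting the class itself. \citet{HL} asked whether it makes mixtures of Gaussians efficiently learnable in the {\em over-complete} case, where the number $k$ of components exceeds the dimension $d$. With squared error, the comparator is the best set of $k$ centers, and its code has $\lceil\log k\rceil$ bits.

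The answer depends on how long the learner's code may be. In this paper we settle the question for codes whose length, like the comparator's, is polylogarithmic in the parameters of the problem. No efficient learner achieves this unless \SAT{} can be decided in randomized time $2^{\sqrt n\,\polylog n}$. Under the same assumption we also find the right dependence on $k$. An efficient learner can use $O(k+\log\log(1/\eps))$ bits for excess error $\eps$, and on some instances it needs $\Omega(k/\sqrt{\log k})$ bits, although $k$ exceeds any fixed power of $\log(d/\eps)$ there. The lower bound assumes nothing about the form of the encoder or the decoder. Its instances have $\eps=1/d$, so it does not rule out code lengths that grow polynomially in $1/\eps$.

\section{Related Work and Known Results}

The $k$ centers span a subspace of dimension at most $k$, so projecting on the top $k$ principal components has error at most the $k$-means cost \citep{DFKVV}. Rounding the projection gives an efficient learner with $O(k\log(1/\eps))$ bits. Our upper bound removes the factor $\log(1/\eps)$ by clustering the projected points and rounding only the residuals. Combining principal components with approximate clustering is standard; see \citet{CEMMP}.

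Bicriteria algorithms are also improper learners. \citet{MMSW} obtain a $(1+\eps)$-approximation with $O(k\log(1/\eps))$ centers, which is a very short code, but their running time on $p$ points is $p^{O(\log(1/\eps)/\eps^2)}$. Our lower bound shows that no such result can have running time polynomial in $1/\eps$, even with $p^{1-\delta}$ centers. Hardness results for $k$-means itself, such as that of \citet{ACKS}, concern algorithms that output $k$ centers. They say nothing about a decoder with exponentially many outputs, and we know of no earlier lower bound against such decoders.

The plan of our reduction comes from the hardness proof of \citet{FKK} for online sparse regression. They observe that an improper learner is still subject to a budget at prediction time, in their case on the number of features read. They generate i.i.d.\ examples from a \textsf{Set Cover} instance, without knowing a cover, and mask each example with a random sign. If there is no small cover, then {\em every} predictor within the budget has large loss, so measuring the loss decides the instance. We apply this plan to a budget on bits. Their distribution cannot serve here, because it has polynomial support and a logarithmic number of bits identifies an example. We replace their single sign by a tensor product of many sign vectors.

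We start from the hardness of optimizing over product states, due to \citet{ABDFS} and \citet{HarrowM}. \citet{BBHKSZ} used it to show that the $2\to4$ norm is hard to approximate. The closest work to ours is that of \citet{HopkinsLi}, who show, under the Small-Set Expansion Hypothesis, that it is hard to tell whether a point set has light tails in every direction. We need a gap of this kind that holds down to probabilities exponentially small in the code length. The principle that the tails of a multilinear form are governed by the norms of its flattenings is due to \citet{Latala}; we prove the simple version that we need.

We do not assume the Exponential Time Hypothesis, a refutation of which has been announced \citep{OpenAI}. Our assumption excludes only running times of the form $2^{\sqrt n\,\polylog n}$, and we are not aware of any algorithm for \SAT{} that achieves one.

\section{Notation and Setup}

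We write $[L]=\{1,\dots,L\}$, $\log$ for the base-2 logarithm, and $\mathbb{B}$ for the unit ball of $\R^d$. The norm $\|\cdot\|$ is the Euclidean norm for vectors and tensors and the operator norm for matrices, and $\|\cdot\|_F$ is the Frobenius norm. Complex inner products are conjugate-linear in the first argument. We identify $\C^r$ with $\R^{2r}$, so that the real inner product is $\re\ip{\cdot}{\cdot}$. A {\em sign vector} has independent uniform $\pm1$ entries. For a random vector $x$ with distribution $\D$, let
\[
\OPT_k(x)\ =\ \OPT_k(\D)\ :=\ \min_{|A|\le k}\ \E[\dist(x,A)^2].
\]

We use the model of \citet[Definition 2.1]{HM} with squared loss and no bias term. Given $k\ge2$, $d$ and $\eps\in(0,1/4]$, a learner with {\em code length} $b=b(k,d,\eps)$:
\begin{enumerate}
\item draws independent examples from an unknown distribution $\D$ on $\mathbb{B}$,
\item outputs an encoder $h:\mathbb{B}\to\{0,1\}^b$ and a decoder $g:\{0,1\}^b\to\R^d$,
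\item incurs the loss $\E_{x\sim\D}\|x-g(h(x))\|^2$.
\end{enumerate}
For every $\D$, the loss must be at most $\OPT_k(\D)+\eps$ with probability at least $3/4$. The encoder and decoder may share a random string independent of $x$, in which case the loss is averaged over that string too.

Two properties are desirable:
\begin{enumerate}
\item (Short code) The code length is at most $\polylog(kd/\eps)$.
\item (Efficiency) The learner, the encoder and the decoder all run in $\poly(k,d,1/\eps)$ time.
\end{enumerate}
Either one alone is easy to achieve. We show that they cannot be achieved together, under the assumption on \SAT{} above. The upper bound is described in exact arithmetic, with eigendecomposition as a polynomial-time primitive. The lower bound gives the learner only rational inputs.

We use two standard inequalities for a sign vector $\sigma$ and any $\lambda, s>0$. First, if $M$ is a complex matrix with $\|M\|\le s$, then
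\begin{equation}\label{eq:convex}
\Pr\big[\|M\sigma\|>\|M\|_F+\lambda s\big]\ \le\ e^{-\lambda^2/8}.
\end{equation}
This is concentration for convex Lipschitz functions \citep[Theorem 6.10]{BLM}, together with $\E\|M\sigma\|\le\|M\|_F$. Second, if $B_e$ are complex $d_1\times d_2$ matrices with $\|\sum_e B_eB_e^*\|\le s^2$ and $\|\sum_e B_e^*B_e\|\le s^2$, then \citep[Theorem 4.1.1]{Tropp}
\begin{equation}\label{eq:matrix}
\Pr\Big[\big\|\textstyle\sum_e\sigma(e)B_e\big\|>\lambda s\Big]\ \le\ (d_1+d_2)\,e^{-\lambda^2/2}.
\end{equation}

\section{Upper bound}

This section gives an efficient learner whose code length is linear in $k$ and depends only doubly logarithmically on $1/\eps$. It calls a polynomial-time $\alpha$-approximation algorithm for $k$-means, where $\alpha\ge1$ is an absolute constant \citep{JV}.

The learner projects the data on $3k$ principal components and clusters the projections. To encode a point, it names the nearest center and describes the residual up to a constant {\em relative} error, which takes a constant number of bits per coordinate. This makes up for the factor $\alpha$ lost in clustering. Using $3k$ components rather than $k$ leaves enough slack to pay for the remaining error. Algorithm~\ref{alg:upper} gives the details.

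\begin{algorithm}[h]
\caption{\textsc{Efficient learner with code length linear in $k$}\label{alg:upper}}
\begin{algorithmic}[1]
\STATE Draw a sample $S$ of size $O((d^2+kd)\eps^{-2}\log(1/\eps))$.
\STATE Let $q=\min\{3k,d\}$. Let $P$ be the projection on the top $q$ eigenvectors of $\sum_{x\in S}xx^\top$.
\STATE Compute an $\alpha$-approximate set $A$ of $k$ centers for $\{Px:x\in S\}$. Project the centers onto $\mathbb{B}\cap\mathrm{range}(P)$, which does not increase their cost.
\STATE \textbf{Encoder.} Given $x$, find the center $a\in A$ nearest to $Px$. Let $r\in\R^q$ be $Px-a$ written in the eigenbasis.
\IF{$\|r\|^2\le\eps/2$}
\STATE Set $\hat r=0$.
\ELSE
\STATE Let $\eta$ be the power of two with $\eta/2<\|r\|\le\eta$. Obtain $\hat r$ by rounding each coordinate of $r$ toward zero to a multiple of $\Delta=\eta/\sqrt{8\alpha q}$.
\ENDIF
\STATE Send a description of $a$ and $\hat r$.
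\STATE \textbf{Decoder.} Output $a+\hat r$, viewing $\hat r$ as a vector in $\mathrm{range}(P)$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
There is an efficient learner with code length $O(\min\{k,d\}+\log k+\log\log(1/\eps))$.
\end{theorem}
\begin{proof}
Algorithm~\ref{alg:upper} runs in polynomial time. The center $a$ takes $\lceil\log k\rceil$ bits. Since $\|r\|\le2$, the scale $\eta$ has $O(\log(1/\eps))$ possible values. The integer vector $\hat r/\Delta$ has $\ell_1$ norm at most $\sqrt q\,\|r\|/\Delta\le q\sqrt{8\alpha}$, so writing its coordinates in signed unary takes $O(q)$ bits. This gives the code length.

In Step 8 we have $\|r-\hat r\|^2\le q\Delta^2\le\|r\|^2/(2\alpha)$. Hence for every $x\in\mathbb{B}$,
\begin{equation}\label{eq:pointwise}
\|x-g(h(x))\|^2\ \le\ F(x)+\eps/2,\qquad\text{where } F(x):=\|x-Px\|^2+\tfrac{1}{2\alpha}\dist(Px,A)^2 .
\end{equation}

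We next bound the sample average of $F$. Let $y$ be uniform on $S$, and let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\E[yy^\top]$, padded with zeros. Let $Q$ be the projection on the top $\min\{2k,d\}$ eigenvectors. Any $k$ centers lie in a $k$-dimensional subspace, so $\OPT_k$ of a random vector is at least the sum of all but the $k$ largest eigenvalues of its second moment matrix. Therefore
\begin{align*}
\OPT_k(y)\ &\ge\ \OPT_k(Qy)+\OPT_k(y-Qy)\ \ge\ \OPT_k(Qy)+\textstyle\sum_{i>3k}\lambda_i,\\
\OPT_k(Qy)\ &\ge\ \textstyle\sum_{k<i\le2k}\lambda_i\ \ge\ \sum_{2k<i\le3k}\lambda_i .
\end{align*}
Using the optimal centers for $Qy$ on $Py$ gives
\[
\OPT_k(Py)\ \le\ \OPT_k(Qy)+\textstyle\sum_{2k<i\le3k}\lambda_i\ \le\ 2\OPT_k(Qy).
\]
It follows that
\begin{equation}\label{eq:sample}
\E[F(y)]\ \le\ \textstyle\sum_{i>3k}\lambda_i+\tfrac12\OPT_k(Py)\ \le\ \OPT_k(y).
\end{equation}

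Finally, consider all functions $x\mapsto\|x-Px\|^2+\theta\dist(Px,A)^2$ on $\mathbb{B}$, where $P$ is an orthogonal projection, $A\subseteq\mathbb{B}$ has at most $K$ points, and $\theta\in\{\frac1{2\alpha},1\}$. They take values in $[0,5]$ and are $O(1)$-Lipschitz in $P$ and in the points of $A$. They therefore have an $\eps/16$-net of size $(1/\eps)^{O(d^2+Kd)}$ in the supremum norm. By Hoeffding's inequality and a union bound, if
\begin{equation}\label{eq:uniform}
|S|\ \ge\ c\,(d^2+Kd)\,\eps^{-2}\log(1/\eps)
\end{equation}
for a suitable constant $c$, then with probability $0.99$ all their sample averages are within $\eps/4$ of their expectations. Take $K=k$. The choice $P=I$, $\theta=1$ shows that $\OPT_k(y)\le\OPT_k(\D)+\eps/4$. Then \eqref{eq:sample} gives $\E_{x\sim\D}[F(x)]\le\OPT_k(\D)+\eps/2$, and \eqref{eq:pointwise} completes the proof.
\end{proof}

\section{Computational lower bound}

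We now show that an efficient learner with a much shorter code would give a fast algorithm for \SAT. From a formula we build a random vector $X$ that can be sampled without knowing a satisfying assignment. For a finite set $\K$ of centers, define
\[
\gain(\K)\ :=\ \E\|X\|^2-\E[\dist(X,\K)^2]\ =\ \E\Big[\max_{c\in\K}\big(2\re\ip{c}{X}-\|c\|^2\big)\Big].
\]
For a parameter $m$, the construction behaves as follows.
\begin{enumerate}
\item If the formula is satisfiable, then there are $m$ directions in which $X$ looks like a product of many independent random variables. Most of the variance of such a product comes from rare large values, and $O(m\sqrt{\log m})$ centers placed at those values gain $\Omega(m)$. The learner must then gain $\Omega(m)$ too.
\item If the formula is unsatisfiable, then in every direction $X$ looks like a plain sum of random signs. Any set of $2^b$ centers with $b\le m$, and hence any $b$-bit decoder, gains only $O(b)$.
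\end{enumerate}
When $b$ is a small fraction of $m$, the learner's error on fresh examples tells the two cases apart.

We begin with the following result of \citet{ABDFS} and \citet{HarrowM}, stated in matrix form.

\begin{reduction}\label{red:hm}
There are a constant $c_0$ and an algorithm that, given a \textsf{3CNF} formula $\phi$ with $n\ge2$ clauses and an integer $1\le\ell\le n$, runs in time $2^{O(\ell\sqrt n\log^{c_0}n)}$ and outputs a matrix $W$ acting on $\C^N\otimes\C^N$. Its entries have rational real and imaginary parts, $\|W\|\le1$, $4\le N\le2^{O(\ell\sqrt n\log^{c_0}n)}$, and:
\begin{enumerate}
\item if $\phi$ is satisfiable, there are unit vectors $a,a'\in\C^N$, with all entries of modulus at most $1/2$, such that $\|W(a\otimes a')\|\ge1-2^{-\ell}$;
\item if $\phi$ is unsatisfiable, then $\|W(a\otimes a')\|\le2^{-\ell}\|a\|\|a'\|$ for all $a,a'\in\C^N$.
\end{enumerate}
\end{reduction}

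In the original formulation, the protocol of \citet{ABDFS} and Lemmas 6 and 7 of \citet{HarrowM} give a verifier for \SAT{} with two unentangled proofs of $\ell\sqrt n\,\polylog n$ qubits, perfect completeness, and soundness $2^{-2\ell-2}$. Its accepting operator $M$ can be computed in the stated time; see also \citet[Section 9.2]{BBHKSZ}. Let $W_0$ be a rational matrix within $2^{-\ell-1}$ of $(1-2^{-\ell-1})M^{1/2}$ in operator norm. This has all the properties except possibly the bound on the entries of $a,a'$. To get that bound, let $J$ be the isometry that replaces each coordinate by four copies of half its value, and take $W=(J\otimes J)W_0(J\otimes J)^*$.

\paragraph{The distribution.}
Given an integer $t\ge1$, set
\[
m=4^t,\qquad L=120t,\qquad \ell=2tL,
\]
so that $2^\ell=m^L$, and compute $W$. Take $2L$ copies of $\C^N$, called {\em registers} and named $\mathsf A_1,\mathsf B_1,\dots,\mathsf A_L,\mathsf B_L$. Their tensor product has dimension $R=N^{2L}$. We group the registers in two ways, along a cycle. {\em Edge} $j$ is the pair $\mathsf A_j\mathsf B_j$, and {\em vertex} $j$ is the pair $\mathsf B_{j-1}\mathsf A_j$, where $\mathsf B_0=\mathsf B_L$. Place an independent sign vector $\sigma_j\in\{\pm1\}^{N^2}$ on each vertex, and apply $W$ on each edge:
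\[
z\ =\ W^{\otimes L}(\sigma_1\otimes\cdots\otimes\sigma_L)\ \in\ \C^R .
\]
Let $X=(z_1,\dots,z_m)$ consist of $m$ independent copies of $z$, which we call {\em blocks}. Its real dimension is $d=2mR$. Since $\|W\|\le1$, we always have $\|X\|\le\rho$, where $\rho:=\sqrt{mR}$ is an integer. Thus $X/\rho$ is a rational point of $\mathbb{B}$ that can be sampled in time polynomial in $d$ and the size of $W$.

\begin{algorithm}[t]
\caption{\textsc{Deciding satisfiability with a learner}\label{alg:sat}}
\begin{algorithmic}[1]
\REQUIRE A learner satisfying (i) or (ii) of Theorem~\ref{thm:lower}, a formula $\phi$, and an integer $t$.
\STATE Compute $W$ and the parameters $m,L,d,\rho$. Set $\eps=1/d$.
\STATE Set $k=2d$ in case (i), and $k=\lfloor50m\sqrt L\rfloor$ in case (ii).
\STATE Run the learner on independent copies of $X/\rho$ to get $h$ and $g$.
\STATE Modify $g$ so that it outputs $0$ in place of any vector of norm greater than $2$.
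\FOR{$\nu=1,2,\dots,d^2$}
\STATE Draw a fresh copy of $X$, and let $\gamma_\nu=\|X\|^2-\|X-\rho\,g(h(X/\rho))\|^2$.
\ENDFOR
\IF{the average of the $\gamma_\nu$ is at least $m/8$}
\STATE Output ``satisfiable''.
\ELSE
\STATE Output ``unsatisfiable''.
\ENDIF
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:lower}
Let $C\ge1$ and $\delta\in(0,1)$ be constants. Suppose that there is an efficient learner whose code length $b$, for $\eps=1/d$ and all large $d$, satisfies one of the following:
\begin{enumerate}
\item[(i)] $b\le(\log d)^C$ when $k=2d$;
\item[(ii)] $b\le10^{-5}\,k/\sqrt{\log k}+k^{1-\delta}(\log d)^C$ whenever $2\le k\le d$.
\end{enumerate}
Then satisfiability of \textsf{3CNF} formulas with $n$ clauses can be decided with bounded error in time $2^{\sqrt n\,\polylog n}$.
\end{theorem}

\begin{proof}
Run Algorithm~\ref{alg:sat} with $t=\lceil\frac{C+1}{\delta}\log n\rceil$. Then $L=O(\log n)$ and $\ell=O(\log^2n)$. So $\log d\le\sqrt n\,\polylog n$, and the running time is as claimed. For large $n$ we have
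\begin{equation}\label{eq:conditions}
m\ge256,\qquad\log R\le m,\qquad k\ge\lfloor50m\sqrt L\rfloor,\qquad b\le m/100 .
\end{equation}
To check these, note that $\log R\le\log d\le n$, that $m^\delta\ge n^{2C+2}$, and that $50m\sqrt L\le d$ because $R\ge16^L$. In case (i), $b\le n^C\le m/100$. In case (ii), $\log k\ge2t$, so the first term in the bound on $b$ is at most $10^{-5}\cdot50\sqrt{60}\,m\le m/200$. The second is at most $50\sqrt L\,m^{1-\delta}n^C\le m/200$. The rest of the proof uses only \eqref{eq:conditions}.

\medskip\noindent\textbf{Satisfiable formulas.}
Suppose that $\phi$ is satisfiable. We construct a set $\K$ of at most $k$ centers with
\begin{equation}\label{eq:yes}
\gain(\K)\ \ge\ m/5 .
\end{equation}
Take $a,a'$ from Reduction~\ref{red:hm}, and let $w$ be the unit vector that has $a\otimes a'$ on every edge. Grouped by vertices, $w=u^{\otimes L}$, where $u=a'\otimes a$ has entries of modulus at most $1/4$. Write $\sigma=\sigma_1\otimes\cdots\otimes\sigma_L$, and define
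\[
G_j=\ip{u}{\sigma_j},\qquad Y=\ip{w}{\sigma}=\prod_{j=1}^LG_j,\qquad v=W^{\otimes L}w .
\]
The $G_j$ are i.i.d.\ with $\E|G_j|^2=1$, so $\E|Y|^2=1$. Also $\|v\|\le1$.

First we show that $\xi:=\ip{v}{z}-Y$ is small. The matrix $H=(W^*W)^{\otimes L}$ satisfies $0\preceq H\preceq I$, and $\xi=\ip{(H-I)w}{\sigma}$. Since $\E[\sigma\sigma^\top]=I$,
\begin{equation}\label{eq:xi}
\E|\xi|^2\ =\ \|(I-H)w\|^2\ \le\ \ip{w}{(I-H)w}\ \le\ 1-(1-2^{-\ell})^{2L}\ \le\ 2L\,2^{-\ell}\ \le\ \tfrac1{1600}.
\end{equation}

Next we show that $Y$ is usually very small. Let $G=G_1$. Expanding the fourth power gives
\[
\E|G|^4\ =\ 2+\big|\textstyle\sum_eu(e)^2\big|^2-2\sum_e|u(e)|^4\ \in\ [\tfrac{15}8,\,3].
\]
A real sum of signs with variance $s^2$ has sixth moment at most $15s^6$. Applying this to the real and imaginary parts of $G$, and using the triangle inequality for the $L_3$ norm, gives $\E|G|^6\le15$. Hence
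\[
\E\big[(|G|^2-1)^2(|G|+1)^2\big]\ \le\ 2\,\E\big[(|G|^2-1)^2(|G|^2+1)\big]\ =\ 2\big(\E|G|^6-\E|G|^4\big)\ \le\ 30 .
\]
By the Cauchy--Schwarz inequality,
\[
\tfrac78\ \le\ \E(|G|^2-1)^2\ =\ \E\big[(|G|-1)\cdot(|G|^2-1)(|G|+1)\big]\ \le\ \sqrt{30\,\E(|G|-1)^2}.
\]
Thus $2-2\E|G|=\E(|G|-1)^2\ge1/40$. This gives $\E|G|\le1-1/80$, and so
\begin{equation}\label{eq:rare}
(\E|Y|)^2\ \le\ e^{-L/40}\ =\ e^{-3t}\ \le\ \frac1{4m}.
\end{equation}

We also need to know which values of $|Y|$ carry its second moment. Consider the probability measure with density $|Y|^2=\prod_j|G_j|^2$ with respect to the law of the signs. Under this measure the $G_j$ are still independent, and each $\ln|G_j|$ has second moment $\E[|G|^2\ln^2|G|]\le1+\E|G|^4\le4$. So $\ln|Y|$ has variance at most $4L$ under it. Let $\mu$ be its mean, and let $\mathcal I=[e^{\mu-4\sqrt L},e^{\mu+4\sqrt L}]$. Chebyshev's inequality says that, under the original law,
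\[
Z\ :=\ |Y|^2\cdot\mathbf 1\{|Y|\in\mathcal I\}\qquad\text{satisfies}\qquad\E Z\ \ge\ \tfrac34 .
\]

Let $Y_i,\xi_i,Z_i$ be the copies of these variables in block $i$. Nonnegative numbers satisfy $\max_iZ_i\ge\sum_iZ_i-\sum_{i<i'}\min\{Z_i,Z_{i'}\}$, and $\min\{Z_i,Z_{i'}\}\le|Y_i||Y_{i'}|$. By independence and \eqref{eq:rare},
\begin{equation}\label{eq:max}
\E\big[\max_iZ_i\big]\ \ge\ \frac{3m}4-\frac{m^2}2\cdot\frac1{4m}\ =\ \frac{5m}8 .
\end{equation}

We can now place the centers. Let $\mathcal T$ be the set of points of $\mathcal I$ of the form $2^je^{\mu-4\sqrt L}$ with $j$ an integer, so that $|\mathcal T|\le12\sqrt L$. For each block $i$, each $\tau\in\mathcal T$ and each fourth root of unity $\zeta$, put in $\K$ the vector equal to $\tau\zeta v$ on block $i$ and zero elsewhere. Add the origin. Then $|\K|\le48m\sqrt L+1\le k$.

If $Z_i>0$, we can choose $\tau\in\mathcal T$ with $|Y_i|/2\le\tau\le|Y_i|$, and $\zeta$ with $\re(\bar\zeta Y_i)\ge|Y_i|/\sqrt2$. The corresponding center $c$ has
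\[
2\re\ip{c}{X}-\|c\|^2\ \ge\ \sqrt2\,\tau|Y_i|-\tau^2-2\tau|\xi_i|\ \ge\ \tfrac25Z_i-2|Y_i||\xi_i|,
\]
because $\sqrt2\,\theta-\theta^2\ge2/5$ for $\theta\in[1/2,1]$. Use the block with the largest $Z_i$, or the origin if all the $Z_i$ vanish. By \eqref{eq:xi}, \eqref{eq:max} and Cauchy--Schwarz,
\[
\gain(\K)\ \ge\ \tfrac25\,\E\big[\max_iZ_i\big]-2\sum_{i=1}^m\E\big[|Y_i||\xi_i|\big]\ \ge\ \frac m4-\frac m{20}\ =\ \frac m5 .
\]
This proves \eqref{eq:yes}.

\medskip\noindent\textbf{Unsatisfiable formulas.}
Suppose that $\phi$ is unsatisfiable. We show that {\em every} set $\K$ of at most $2^b$ centers has
\begin{equation}\label{eq:no}
\gain(\K)\ \le\ 6b+1 .
\end{equation}
Fix a unit vector $y\in\C^R$ and let $V_0=(W^{\otimes L})^*y$, so that $\ip{y}{z}=\ip{V_0}{\sigma_1\otimes\cdots\otimes\sigma_L}$ and $\|V_0\|\le1$. View $V_0$ as a tensor with one index for each vertex. A {\em flattening} of a tensor is the matrix obtained by splitting its indices into two nonempty sets, one for the rows and one for the columns.

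We claim that every flattening of $V_0$ has operator norm at most $2^{-\ell}$. Split the vertices into two nonempty sets, and let $\psi,\psi'$ be unit vectors on the two sides. Some edge $j$ of the cycle crosses the split. Name the sides so that $\psi$ holds $\mathsf A_j$ and $\psi'$ holds $\mathsf B_j$. Expand $\psi=\sum_pa_p\otimes f_p$ and $\psi'=\sum_{p'}a'_{p'}\otimes f'_{p'}$, where $a_p$ and $a'_{p'}$ are vectors in these two registers, and $f_p$ and $f'_{p'}$ run over orthonormal bases for the remaining registers on each side. The copies of $W$ on the other edges do not increase norms, so
\[
|\ip{V_0}{\psi\otimes\psi'}|^2\ \le\ \|W^{\otimes L}(\psi\otimes\psi')\|^2\ \le\ \sum_{p,p'}\|W(a_p\otimes a'_{p'})\|^2\ \le\ 4^{-\ell}\sum_{p,p'}\|a_p\|^2\|a'_{p'}\|^2\ =\ 4^{-\ell}.
\]
This proves the claim.

Now reveal the sign vectors one at a time. For $1\le j\le L-1$, let
\[
V_j\ =\ \sum_e\sigma_j(e)\,V_{j-1}[e],
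\]
where $V_{j-1}[e]$ is the slice of $V_{j-1}$ whose index at vertex $j$ is $e$. Then $V_j$ is a tensor on the vertices $j+1,\dots,L$, and $\ip{y}{z}=\ip{V_{L-1}}{\sigma_L}$. Put $s_j=2^{-\ell}m^j$. Condition on $\sigma_1,\dots,\sigma_{j-1}$, and suppose that every flattening of $V_{j-1}$ has norm at most $s_{j-1}$. Two things follow.
\begin{enumerate}
\item The map $\sigma_j\mapsto V_j$ is linear. Its matrix is a flattening of $V_{j-1}$, with Frobenius norm $\|V_{j-1}\|$. By \eqref{eq:convex} with $\lambda=m$, we have $\|V_j\|\le\|V_{j-1}\|+s_j$, except with probability $e^{-m^2/8}$.
\item Each flattening of $V_j$ has the form $\sum_e\sigma_j(e)B_e$. Placing the $B_e$ side by side gives a flattening of $V_{j-1}$, and so does stacking them. Hence $\sum_eB_eB_e^*$ and $\sum_eB_e^*B_e$ both have norm at most $s_{j-1}^2$. By \eqref{eq:matrix} with $\lambda=m$, all flattenings of $V_j$ have norm at most $s_j$, except with probability $2^L\cdot2R\,e^{-m^2/2}$. (For $j=L-1$ there are no flattenings to bound.)
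\end{enumerate}
The hypothesis holds for $j=1$ by the claim, and the second point carries it forward. Since $s_1+\dots+s_{L-1}\le s_L=1$ and $R\ge16^L$, we conclude that
\begin{equation}\label{eq:contraction}
\Pr\big[\|V_{L-1}\|>2\big]\ \le\ L(1+2^{L+1}R)\,e^{-m^2/8}\ \le\ R^2e^{-m^2/8}.
\end{equation}

Apply \eqref{eq:contraction} to each nonzero block $c_i$ of each center $c\in\K$, with $y=c_i/\|c_i\|$ and the signs of block $i$. Let $\mathcal E$ be the event that none of these applications fails. This event does not depend on the last sign vector $\sigma_L$ of any block. Condition on all the other signs, and suppose that $\mathcal E$ holds. For each $c\in\K$, the quantity $\re\ip{c}{X}$ is then a linear form in the remaining independent signs, whose coefficient vector has squared norm at most $\sum_i4\|c_i\|^2=4\|c\|^2$. Writing $\E'$ for the expectation over these signs, we get
\[
\E'\exp\Big(\tfrac18\big(2\re\ip{c}{X}-\|c\|^2\big)\Big)\ \le\ \exp\Big(\tfrac12\cdot\tfrac1{16}\cdot4\|c\|^2-\tfrac18\|c\|^2\Big)\ =\ 1 .
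\]
Summing over $c$ and applying Jensen's inequality gives
\[
\E'\Big[\max_{c\in\K}\big(2\re\ip{c}{X}-\|c\|^2\big)\Big]\ \le\ 8\ln|\K|\ \le\ 6b .
\]
Outside $\mathcal E$ the maximum is at most $\|X\|^2\le mR$. By \eqref{eq:contraction} and \eqref{eq:conditions}, that case contributes at most
\[
mR\cdot2^bm\cdot R^2e^{-m^2/8}\ \le\ 2^{6m}e^{-m^2/8}\ \le\ 1 .
\]
This proves \eqref{eq:no}.

\medskip\noindent\textbf{The test.}
Step 4 of Algorithm~\ref{alg:sat} does not increase the loss, since $0$ is closer to every point of $\mathbb{B}$ than any vector of norm greater than $2$. Given $h$ and $g$, and drawing any shared random string afresh in each round, the $\gamma_\nu$ are i.i.d.\ and lie in $[-9\rho^2,\rho^2]$. This interval has length $5d$. By Hoeffding's inequality, their average is within $m/20$ of their common mean $\bar\gamma$, except with probability $2e^{-m^2/5000}<0.01$.

If $\phi$ is satisfiable, then \eqref{eq:yes} and the learner's guarantee give $\bar\gamma\ge m/5-\eps\rho^2=m/5-1/2$ with probability at least $3/4$. In that case $\bar\gamma-m/20\ge m/8$.

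If $\phi$ is unsatisfiable, then for every value of the shared random string the decoder has at most $2^b$ outputs, and the encoder cannot do better than to select the nearest one. By \eqref{eq:no}, $\bar\gamma\le6b+1\le0.06m+1$, whatever $h$ and $g$ are. So $\bar\gamma+m/20<m/8$.

In both cases the algorithm is correct with probability at least $0.74$.
\end{proof}

\paragraph{Parameter settings for hard instances.}
The proof uses $k$ only through \eqref{eq:conditions} and the running time. In case (i) we may therefore replace $k=2d$ by any polynomial $k(d)\ge d$. The theorem also applies to every comparator class that contains all $k$-center quantizers, such as sparse codes over a dictionary of $k$ atoms under squared loss.

A larger $t$ excludes longer codes under a stronger assumption. With $t=\lceil n^{1/7}\rceil$ we get $\log d\le n^{13/14}\polylog n$, and hence $2^{(\log d)^{1/7}}=m^{o(1)}$. Thus \eqref{eq:conditions} still holds when $(\log d)^C$ is replaced by $2^{(\log d)^{1/7}}$ in (i) or (ii). The resulting algorithm for \SAT{} runs in time $2^{n^{13/14}\polylog n}$.

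\paragraph{Bicriteria clustering.}
Fix $\delta>0$. Suppose that an algorithm takes $p$ points in $\R^d$ and a number $k\le p^{1-\delta}$, runs in $\poly(p,d,1/\eps)$ time, and returns at most $p^{1-\delta}$ centers of cost at most $1+\eps$ times the optimal $k$-means cost. Run it with accuracy $\eps/2$ on $p=(kd/\eps)^{O(1/\delta)}$ examples, which is enough to satisfy \eqref{eq:uniform} with $K=p^{1-\delta}$. Project its centers onto $\mathbb{B}$, and encode each point by its nearest center. Since $\OPT_k\le1$, this is an efficient learner with code length $O(\log(kd/\eps))$. By Theorem~\ref{thm:lower}, such an algorithm would also decide \SAT{} in randomized time $2^{\sqrt n\,\polylog n}$.

\section{Conclusions}

Improper learning does not make it easy to compete with $k$ centers at high accuracy. Unless \SAT{} can be decided in randomized time $2^{\sqrt n\,\polylog n}$, efficient learners cannot use codes of polylogarithmic length for over-complete mixtures. If the dependence on $d$ and $1/\eps$ is to be polylogarithmic, the best dependence on $k$ is linear, up to a factor of $\sqrt{\log k}$. An inefficient learner needs only $\lceil\log k\rceil$ bits.

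The main remaining question is whether the same holds assuming only $\textsf{NP}\not\subseteq\textsf{BPP}$. The $\sqrt n$ in our result comes entirely from Reduction~\ref{red:hm}. It would also be interesting to know whether a code length polynomial in $d$ is necessary in the over-complete case, and what happens when only the {\em expected} length of the code is bounded, a setting that our proof does not cover.

\begin{thebibliography}{99}

\bibitem[Aaronson et~al.(2009)]{ABDFS}
S.~Aaronson, S.~Beigi, A.~Drucker, B.~Fefferman, and P.~Shor.
The power of unentanglement. {\em Theory of Computing}, 5(1):1--42, 2009.

\bibitem[Awasthi et~al.(2015)]{ACKS}
P.~Awasthi, M.~Charikar, R.~Krishnaswamy, and A.~K. Sinop.
The hardness of approximation of Euclidean $k$-means. In {\em SoCG}, 2015.

\bibitem[Barak et~al.(2012)]{BBHKSZ}
B.~Barak, F.~Brand\~ao, A.~Harrow, J.~Kelner, D.~Steurer, and Y.~Zhou.
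Hypercontractivity, sum-of-squares proofs, and their applications. In {\em STOC}, 2012. arXiv:1205.4484.

\bibitem[Boucheron et~al.(2013)]{BLM}
S.~Boucheron, G.~Lugosi, and P.~Massart.
{\em Concentration Inequalities}. Oxford University Press, 2013.

\bibitem[Cohen et~al.(2015)]{CEMMP}
M.~B. Cohen, S.~Elder, C.~Musco, C.~Musco, and M.~Persu.
Dimensionality reduction for $k$-means clustering and low rank approximation. In {\em STOC}, 2015.

\bibitem[Drineas et~al.(2004)]{DFKVV}
P.~Drineas, A.~Frieze, R.~Kannan, S.~Vempala, and V.~Vinay.
Clustering large graphs via the singular value decomposition. {\em Machine Learning}, 56:9--33, 2004.

\bibitem[Foster et~al.(2016)]{FKK}
D.~Foster, S.~Kale, and H.~Karloff.
Online sparse linear regression. In {\em COLT}, 2016.

\bibitem[Harrow and Montanaro(2013)]{HarrowM}
A.~W. Harrow and A.~Montanaro.
Testing product states, quantum Merlin-Arthur games and tensor optimization. {\em Journal of the ACM}, 60(1), 2013. Lemma numbers refer to arXiv:1001.0017.

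\bibitem[Hazan and Livni(2018)]{HL}
E.~Hazan and R.~Livni.
Open problem: Improper learning of mixtures of Gaussians. In {\em COLT}, pages 3399--3402, 2018.

\bibitem[Hazan and Ma(2016)]{HM}
E.~Hazan and T.~Ma.
A non-generative framework and convex relaxations for unsupervised learning. In {\em NIPS}, 2016. arXiv:1610.01132.

\bibitem[Hopkins and Li(2019)]{HopkinsLi}
S.~B. Hopkins and J.~Li.
How hard is robust mean estimation? In {\em COLT}, 2019.

\bibitem[Jain and Vazirani(2001)]{JV}
K.~Jain and V.~V. Vazirani.
Approximation algorithms for metric facility location and $k$-median problems using the primal-dual schema and Lagrangian relaxation. {\em Journal of the ACM}, 48(2):274--296, 2001.

\bibitem[Lata{\l}a(2006)]{Latala}
R.~Lata{\l}a.
Estimates of moments and tails of Gaussian chaoses. {\em Annals of Probability}, 34(6):2315--2331, 2006.

\bibitem[Makarychev et~al.(2016)]{MMSW}
K.~Makarychev, Y.~Makarychev, M.~Sviridenko, and J.~Ward.
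A bi-criteria approximation algorithm for $k$-means. In {\em APPROX}, 2016.

\bibitem[OpenAI(2026)]{OpenAI}
OpenAI. The exponential time hypothesis is false. Preprint, 2026.

\bibitem[Tropp(2015)]{Tropp}
J.~A. Tropp.
An introduction to matrix concentration inequalities. {\em Foundations and Trends in Machine Learning}, 8(1--2):1--230, 2015.

\end{thebibliography}

\end{document}
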